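# A Self-Certifying Proximal Bootstrap for Constrained Estimators

Claude

*Autonomous unpublished manuscript*

We show that the proximal bootstrap can bound its own error through the complementarity gap between two bootstrap problems, a product of multipliers and slacks that the solver already returns. Consider a strictly convex quadratic program with known matrices whose linear term and constraint levels are estimated, from independent symmetric observations or with a known error law. With a prescribed probability, in finite samples, the gap bounds the distance between bootstrap replicates and true estimation errors. This yields confidence sets for arbitrary subvectors that are valid for any number of parameters and constraints, without a constraint qualification or a tuning sequence. They are widened only when the active set changes across bootstrap problems. For scalar parameters, a block version replaces symmetry by bounded kurtosis, with a dimension-free coverage error that vanishes as the number of blocks grows. For nonlinear programs of fixed dimension with linearly independent active constraints and a positive definite Hessian, the method is uniformly asymptotically valid up to an arbitrarily small tolerance. The order of the correction cannot be improved in the worst case.

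Keywords: bootstrap, constrained optimization, estimated constraints, subvector inference, uniformity

## 1 Introduction

This paper studies inference on components of the solution to a constrained optimization problem when the constraints are estimated, may bind in the population, and may be arbitrarily close to switching between active and inactive. Near such a switch the standard bootstrap is inconsistent (Andrews (2000)) and subsampling is not uniformly valid (Andrews and Guggenberger (2010)). Li (2022), building on Hong and Li (2020), proposed the proximal bootstrap, which solves one quadratic program per draw with a slowly vanishing step size. That paper treats drifting constraints by projecting a confidence set for the whole vector. Projection is costly even when no constraint is in doubt, and the set in that version of the paper can undercover (Section 3.1).

We ask whether a few convex programs per draw can give subvector inference that is uniformly valid and loses nothing when the active set is clear. They can, because the programs themselves reveal how far the bootstrap is from the truth. Perturb the data in opposite directions and multiply the multipliers of each problem by the slacks of the other. We call the result the complementarity gap.

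Our main results concern strictly convex quadratic programs with known matrices, when the bootstrap draws are interchangeable with the sampling error in the sense of Assumption 1. Theorem 1 shows that, with a prescribed probability, every bootstrap replicate is within three times the square root of an observed gap of the corresponding true estimation error. Theorem 2 gives confidence sets for any subvector with at least nominal coverage in finite samples. Neither theorem restricts the dimension, the number of constraints, or their geometry. Theorem 3 removes the symmetry requirement for scalar parameters and remains dimension-free. Theorem 4 covers nonlinear programs with estimated matrices, in fixed dimension and under a constraint qualification. Theorem 5 shows that the square root of the gap is the right order in the worst case.

The argument is geometric. Let $y$ be the sampling error and $z$ a bootstrap draw. We solve programs along the line $y+tz$. Had the roles been exchanged, we would have solved them along $z+ty$. The two lines cross at $y+z$. If both have small gaps, the solution map is nearly affine on a region that contains the true parameter. Only the first line is observed, but one of the two has the larger gap, and a counting argument turns this into a probability bound.

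The closest paper on estimated constraints is Hsieh et al. (2022). They also allow estimated matrices, and they project a confidence set obtained from the optimality conditions, which requires solving programs with complementarity constraints. Li (2025) and Takatsu and Kuchibhotla (2025) give uniformly valid sets for the whole vector, the latter in arbitrary dimension with known constraints. Lamm et al. (2017) give componentwise intervals under pointwise asymptotics. Ketz (2018), Cox (2026) and Fry (2026) obtain uniform subvector inference when the constraints are known and the population score is zero. In fixed dimension, size corrections such as McCloskey (2017) achieve uniformity through a search over nuisance parameters. Beran (1997) and Cavaliere et al. (2025) propose asymptotic diagnostics of bootstrap failure, and Wainwright (2025) bounds prediction error by refitting. We know of no earlier finite-sample, dimension-free, observable bound on the bootstrap error of a constrained estimator.

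Several tools are borrowed. The counting argument is the one behind the jackknife+ of Barber et al. (2021). Balanced half-samples go back to Hartigan (1969) and McCarthy (1969). Lemma 5.1 is an averaged form of the usual monotonicity calculation for complementarity problems (Cottle et al. (1992)). Its use on crossing segments resembles the stress arguments for expansive motions in Rote et al. (2003).

Section 2 presents the method and Theorems 1–4. Section 3 contains analytical examples, including the lower bound. Section 4 concludes, and Section 5 contains the proofs.

## 2 Self-Certifying Proximal Bootstrap

### 2.1 Notation

Let $H$ be a symmetric positive definite $d\times d$ matrix, and write $\|h\|_H^2=h'Hh$. Let $F$ be any $m\times d$ matrix, with rows divided into equalities $\mathcal E$ and inequalities $\mathcal I$. For $x=(w,u)\in\mathbb R^{d+m}$, define

$$
\beta(x)=\arg\min_{\beta}\left\{\tfrac12\beta'H\beta+w'\beta:\ (F\beta+u)_j=0\text{ for }j\in\mathcal E,\ (F\beta+u)_j\le0\text{ for }j\in\mathcal I\right\}.\tag{1}
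$$

The set $\mathcal X$ of $x$ for which (1) is feasible is convex. For $x\in\mathcal X$, put $v(x)=F\beta(x)+u$. Constraint $j$ is active if $v_j(x)=0$. Since the constraints are linear, there is a multiplier $\lambda(x)$ with

$$
H\beta(x)+w+F'\lambda(x)=0,\qquad \lambda_j(x)\ge0\ \text{ and }\ \lambda_j(x)v_j(x)=0\ \text{ for }j\in\mathcal I.\tag{2}
$$

If there are several, we take the one of least norm.

The parameter of interest is $\beta_0=\beta(x_0)$ for an unknown $x_0\in\mathcal X$. We observe $\hat x=x_0+\xi_0$ and compute $\hat\beta=\beta(\hat x)$. The bootstrap draws are $\xi_1,\dots,\xi_B$, and $N=B+1$. Until Section 2.6, $H$ and $F$ are known and non-random.

### 2.2 Complementarity Gaps

The gap between two problems $x,\tilde x\in\mathcal X$ is

$$
D(x,\tilde x)=(\lambda(x)-\lambda(\tilde x))'(v(x)-v(\tilde x))=-\lambda(x)'v(\tilde x)-\lambda(\tilde x)'v(x)\ \ge 0.
$$

It is zero when the two problems have the same active set. We set $D=\infty$ if either is infeasible.

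For a perturbation $\xi$, the true estimation error and its bootstrap replicate are

$$
\Delta(\xi)=\beta(x_0+\xi)-\beta_0,\qquad \Delta^*(\xi)=\hat\beta-\beta(\hat x-\xi).
$$

We attach two gaps to the replicate:

$$
G(\xi)=D(\hat x-3\xi,\ \hat x+3\xi),\qquad g(\xi)=D(\hat x-\xi,\ \hat x+3\xi).
$$

Each draw therefore requires three quadratic programs. In the notation of Li (2022), the steps are $\sqrt n\alpha_n\in\{-3,-1,3\}$. Unlike that paper, we keep the sample gradient in the bootstrap objective, so that constraints with large multipliers stay active.

### 2.3 Bounding the Bootstrap Error

We require that any draw could equally well have been the sampling error.

**Assumption 1.** *For each $i\in\{0,\dots,B\}$ there is a permutation $\pi$ with $\pi(0)=i$ such that $(\xi_{\pi(0)},\dots,\xi_{\pi(B)})$ has the same law as $(\xi_0,\dots,\xi_B)$.*

This holds if the law of $\xi_0$ is known and the draws are independent copies of it.

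It can also be arranged when $\hat x$ is the mean of independent vectors $X_1,\dots,X_n$ that are symmetric about $x_0$. Their laws may be unknown, different, and without moments. Let $N=2^p$ divide $n$, form $N$ equal blocks with means $Z_s$, $s\in\{0,1\}^p$, and set

$$
\xi_b=N^{-1}\sum_s(-1)^{b's}(Z_s-x_0),\qquad b\in\{0,1\}^p.
$$

For $b\ne0$ the signs sum to zero, so $\xi_b$ is observable. Multiplying $Z_s-x_0$ by $(-1)^{i's}$ preserves the joint law and sends $\xi_b$ to $\xi_{b+i\bmod 2}$, which verifies Assumption 1.

Let $\hat G_r$ be the $r$-th largest of $G(\xi_1),\dots,G(\xi_B)$.

**Theorem 1.** *Suppose Assumption 1 holds and $1\le r\le B$. For every $d$, $m$, $H$, $F$ and $x_0\in\mathcal X$, with probability at least $1-(2r-1)/N$,*

$$
\|\Delta^*(\xi)-\Delta(\xi)\|_H\le3\sqrt{\max\{G(\xi),\hat G_r\}}
$$

*simultaneously for all $\xi\in\mathbb R^{d+m}$ for which the right side is finite. On this event, the programs on the left side are feasible for all such $\xi$.*

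**Remark 1.** The right side is observable. Each $\Delta(\xi_b)$ has the law of $\hat\beta-\beta_0$, so Theorem 1 is a confidence statement about the whole sampling distribution. For example, suppose the law of $\xi_0$ is known and the programs are always feasible. The expectation of the right side over $\xi$ then bounds the Wasserstein distance between the bootstrap and sampling distributions. We do not assert consistency: where the bootstrap fails, the bound reports it.

### 2.4 Confidence Sets for Subvectors

Let $\rho:\mathbb R^d\to\mathbb R$ satisfy $|\rho(h)-\rho(\tilde h)|\le L\|h-\tilde h\|_H$. For an interval for $a'\beta_0$, take $\rho(h)=|a'h|$ and $L=\|a\|_{H^{-1}}$. For a subvector $A'\beta_0$, take a norm of $A'h$.

Choose $\alpha=2r/N$ for an integer $r$ with $2\le 2r\le B$, and define

$$
\hat c=\begin{cases}\text{the }2r\text{-th largest of }\rho(\Delta^*(\xi_b)),\ b=1,\dots,B,&\text{if }\hat G_1=0,\\[2pt]
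\text{the }r\text{-th largest of }\rho(\Delta^*(\xi_b))+L\sqrt{2g(\xi_b)},\ b=1,\dots,B,&\text{otherwise.}\end{cases}\tag{3}
$$

A term with $g(\xi_b)=\infty$ is infinite. The confidence set is $\mathcal C=\{\beta:\rho(\hat\beta-\beta)\le\hat c\}$, with $\mathcal C=\mathbb R^d$ if $\hat c=\infty$. In the scalar case it gives the interval $a'\hat\beta\pm\hat c$.

As a benchmark, let $c^o_k$ be the $k$-th largest of $\rho(\Delta(\xi_1)),\dots,\rho(\Delta(\xi_B))$. An oracle who could simulate at the true $x_0$ would use $c^o_{2r}$.

**Theorem 2.** *Suppose Assumption 1 holds. For every $d$, $m$, $H$, $F$ and $x_0\in\mathcal X$:*

*(i) $P(\beta_0\in\mathcal C)\ge1-\alpha$.*

*(ii) Outside an event of probability at most $1/N$, we have $\hat c=c^o_{2r}$ whenever $\hat G_1=0$, and $\hat c\le c^o_r+5L\hat G_1^{1/2}$ whenever $\hat G_1<\infty$.*

The first line of (3) is an unadjusted bootstrap critical value, selected by looking at the data. Part (i) accounts for this selection.

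**Remark 2.** Only constraints that switch contribute to the correction. Suppose the constraints in $S$ are active in all bootstrap problems, those outside $T\supseteq S$ are active in none, and the rows $F_T$ are linearly independent. Let $M_Sx$ solve (1) with the constraints in $S$ imposed as equalities and the others dropped. Lemma 5.5 gives

$$
g(\xi_b)\le4\|(M_T-M_S)\xi_b\|_H^2,\qquad \operatorname{rank}(M_T-M_S)\le k=|T\setminus S|.
$$

For non-random $S$ and $T$, the correction is thus of order $L\sqrt{k/n}$ if the second moment matrix of $\sqrt nH^{1/2}(M_T-M_S)\xi_b$ has bounded eigenvalues, whatever $d$ and $m$ are. Without linear independence, multipliers can jump and the correction can be of order $n^{-1/4}$. Coverage is unaffected.

**Remark 3.** Theorems 1, 2 and 3(i) use only the convexity of $\mathcal X$, the nonnegativity of $D$, and identity (4) below with "$\le$" in place of "$=$". This gives two extensions.

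First, the constraints may be replaced by a finite convex penalty $\phi(F\beta+u)$, with $\lambda\in\partial\phi(v)$ and $D$ given by its first expression.

Second, the gap can be tailored to $a'\beta_0$. Give its $j$-th term a fixed weight $\omega_j\ge0$, where

$$
z'\operatorname{diag}(\omega)FH^{-1}F'z\ge(a'H^{-1}F'z)^2\quad\text{for all }z.
$$

The proof of Lemma 5.1 then gives the required inequality with $|a'h|$ in place of $\|h\|_H$. Such diagonal weights are familiar from Lipschitz certification (Fazlyab et al. (2019)).

### 2.5 Asymmetric Errors

Without symmetry, the usual route to Assumption 1 is a multivariate central limit theorem, which restricts the dimension. For a scalar parameter, the gap lets us use a univariate one instead.

**Assumption 2.** *$X_1,\dots,X_n$ are i.i.d. with mean $x_0\in\mathcal X$ and finite fourth moments. For some $\kappa\ge3$ and all $\ell$, $E(\ell'(X_1-x_0))^4\le\kappa\,[E(\ell'(X_1-x_0))^2]^2$.*

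Let $K+2$ divide $n$. Split the sample into equal blocks with means $Z_0,\dots,Z_{K+1}$, and compute

$$
\hat\gamma=\max_{1\le j\le K+1}D(Z_j,\ 2Z_0-Z_j).
$$

If $\hat\gamma=\infty$, report $\mathbb R$. Otherwise discard $Z_0$ and one block attaining the maximum, breaking ties at random. Apply the nonparametric bootstrap to the mean of the remaining $K$ numbers $a'\beta(Z_j)$, and let $\hat q_\tau$ be the $\tau$-quantile of the bootstrap mean. Report

$$
CI=\left[\hat q_{\alpha/2}-\|a\|_{H^{-1}}\sqrt{\hat\gamma},\ \ \hat q_{1-\alpha/2}+\|a\|_{H^{-1}}\sqrt{\hat\gamma}\right].
$$

**Theorem 3.** *Suppose Assumption 2 holds, and fix $\alpha\in(0,1)$.*

*(i) There is a sequence $\epsilon_K\to0$, depending only on $\kappa$ and $\alpha$, such that $P(a'\beta_0\in CI)\ge1-\alpha-\epsilon_K$ for all $n$, $d$, $m$, $H$, $F$, $a$ and $x_0$.*

*(ii) Consider a sequence of such models with common $\kappa$ and $K\to\infty$. Let $S$ be the active set at $x_0$. Suppose $F_S$ has full row rank, $\sigma_n^2=\operatorname{Var}(a'M_S\bar X)>0$, and all $Z_j$ and $2Z_0-Z_j$ have active set $S$ with probability tending to one. Then the endpoints of $CI$ are $a'M_S\bar X\pm z_{1-\alpha/2}\sigma_n+o_P(\sigma_n)$.*

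The interval in (ii) is the full-sample Wald interval of a researcher who knows the active set. The cost of dropping symmetry is that gaps are measured at the larger scale $\sqrt{K/n}$. However, $K$ may grow arbitrarily slowly.

### 2.6 Nonlinear Programs

We now turn to the setting of Li (2022), with $d$ and $m$ fixed. Under $P\in\mathcal P$, $\beta_0$ minimizes $Q(\beta)$ subject to $f_{0j}(\beta)=0$ for $j\in\mathcal E$ and $f_{0j}(\beta)\le0$ for $j\in\mathcal I$, with multiplier $\lambda_0$.

Let $\hat l_n$ estimate the gradient of $Q$, and let $f_n$ estimate $f_0$, with Jacobian $F_n$. Let $\bar\beta_n$ and $\bar\lambda_n$ be initial estimates, $\bar F_n=F_n(\bar\beta_n)$, and $\bar H_n$ a symmetric positive definite estimate of the Hessian of the Lagrangian. We apply (3) with $H=\bar H_n$, $F=\bar F_n$, and

$$
\hat x=\begin{pmatrix}\hat l_n(\bar\beta_n)-\bar H_n\bar\beta_n\\ f_n(\bar\beta_n)-\bar F_n\bar\beta_n\end{pmatrix},\qquad
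\xi_b=\begin{pmatrix}\hat l_n^*(\bar\beta_n)-\hat l_n(\bar\beta_n)+(\bar F_n^*-\bar F_n)'\bar\lambda_n\\ f_n^*(\bar\beta_n)-f_n(\bar\beta_n)\end{pmatrix},
$$

where stars denote the $b$-th bootstrap sample. Here $\hat\beta=\beta(\hat x)$ is one step of sequential quadratic programming. It equals $\bar\beta_n$ if $\bar\beta_n$ satisfies the sample optimality conditions. Define

$$
\xi_0=\begin{pmatrix}\hat l_n(\bar\beta_n)+\bar F_n'\lambda_0-\bar H_n(\bar\beta_n-\beta_0)\\ f_n(\bar\beta_n)-f_0(\beta_0)-\bar F_n(\bar\beta_n-\beta_0)\end{pmatrix}.
$$

**Assumption 3.** *For any sequence $P_n\in\mathcal P$, every subsequence has a further subsequence along which:*

*(i) $(\bar H_n,\bar F_n)$ converges in probability to a non-random $(H_\infty,F_\infty)$, with $H_\infty$ positive definite.*

*(ii) The rows $j$ of $F_\infty$ for which $\liminf|f_{0j}(\beta_0)|=0$ are linearly independent.*

*(iii) $\sqrt n(\xi_0,\dots,\xi_B)$ converges in distribution to $N$ i.i.d. vectors.*

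For $\sqrt n$-consistent $\bar\beta_n$, the usual stochastic differentiability conditions reduce $\xi_0$ to $(\hat l_n(\beta_0)+F_n(\beta_0)'\lambda_0,\ f_n(\beta_0)-f_0(\beta_0))+o_P(n^{-1/2})$. Condition (iii) then amounts to a central limit theorem for this vector and its bootstrap counterpart. Slacks and multipliers may drift to zero at any rates.

**Theorem 4.** *Suppose Assumption 3 holds. Fix $B$ and $\alpha=2r/N$ as in Section 2.4. Let $\rho$ be positively homogeneous and Lipschitz, and let $L$ be its least Lipschitz constant for $\|\cdot\|_{\bar H_n}$.*

*(i) Uniformly over $\mathcal P$, $\sqrt n\,\hat c=O_P(1)$. For every $\epsilon>0$,*

$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P\left(\rho(\hat\beta-\beta_0)\le\hat c+\epsilon/\sqrt n\right)\ge1-\alpha .
$$

*(ii) Suppose $\sqrt n\max\{\lambda_{0j},-f_{0j}(\beta_0)\}\to\infty$ along $P_n$ for all $j\in\mathcal I$. With probability tending to one, $\hat c$ equals the unadjusted bootstrap critical value computed with the true active set imposed. If every subsequential limit law of $\sqrt n\rho(\hat\beta-\beta_0)$ is continuous, then $P_n(\beta_0\in\mathcal C)\to1-\alpha$.*

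The tolerance $\epsilon$ allows for atoms in the limit law, which occur when the constraints fix the parameter of interest to first order.

## 3 Examples

### 3.1 Boundary Constrained Location Model

Let the data be i.i.d. $N(\beta_0,1)$ with the constraint $\beta\ge0$, and let $\beta_0=2/\sqrt n$. Twice the optimal value statistic in Section 2.5 of Li (2022) is $Z^2-\min\{Z+2,0\}^2$, with $Z$ standard normal. Because $\sqrt n\alpha_n\to\infty$, its bootstrap analog converges to $\max\{Z,0\}^2$, whose 95% quantile is $z_{0.95}^2$.

The limiting coverage of the nominal 95% set is therefore $P(|Z|\le z_{0.95})=0.90$, for every admissible $\alpha_n$. Treating a nearby constraint as active lowers this critical value. Theorem 4 applies to this sequence.

### 3.2 Estimated Capacity Constraints

There are $d$ markets with mean demands $\mu_j$ and capacities $b_j$, both estimated. The allocation $\beta_{0j}=\min\{\mu_j,b_j\}$ solves (1) with $H=F=I$ and $x_0=-(\mu,b)$. Let $\hat e_j=\hat\mu_j-\hat b_j$, and let $\zeta_j$ be the perturbation of $\hat e_j$ induced by $\xi$. Then

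$$
G(\xi)=\sum_{j=1}^d\max\{9\zeta_j^2-\hat e_j^2,\ 0\}.
$$

Markets that are clearly above or below capacity contribute nothing, however many there are. A single market with $\hat e_j=0$ produces a correction of $\sqrt6L|\zeta_j|$ in (3). At a switch, the interval can thus be several times longer than the unadjusted one.

### 3.3 Many Constraints

The last example shows that no method can make do with a correction of smaller order in all problems. Let $Y\sim N(\mu,I_{p+1})$, and let $\beta_0$ be the projection of $\mu$ onto a known polytope. This is (1) with $H=I$, $\hat w=-Y$ and known $u$.

**Theorem 5.** *For every $p\ge1$ there is a polytope in $\mathbb R^{p+1}$ with the following property. If an interval covers the last coordinate of $\beta_0$ with probability at least $1-\alpha$ for all $\mu$, then for some $\mu$ its length is at least $\sqrt p/64$ with probability at least $\tfrac12-\alpha-\tfrac12e^{-p/32}$.*

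Take standard normal draws in this model. Projections are 1-Lipschitz, so the Gaussian Poincaré inequality bounds the bootstrap variance of the last coordinate by one. By Lemma 5.5, $EG(\xi_b)\le9(p+1)$. Hence a correction of smaller order than $\sqrt G$, added to a multiple of the bootstrap standard error, cannot be valid in all these problems when $\alpha<1/2$. This is a worst-case statement. Cai and Low (2011) prove a related bound for the $\ell_1$ norm of a normal mean.

## 4 Conclusion

The multipliers and slacks of the bootstrap problems determine a valid bound on the bootstrap error. For quadratic programs with known matrices, the bound holds in finite samples under Assumption 1 and gives subvector inference in any dimension. For nonlinear programs of fixed dimension, it gives uniform asymptotic validity under Assumption 3. We have not optimized the constants or studied the method by simulation. Dimension-free results with estimated $H$ and $F$ remain open.

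## 5 Appendix

### 5.1 Proofs of Theorems

The lemmas used here are proved in Section 5.2. For finitely supported probability measures $\mu,\nu$ on $\mathcal X$, write $\bar\mu$ for the barycenter and $\mu\beta=\int\beta\,d\mu$. Define

$$
D(\mu,\nu)=\iint D\,d\mu\,d\nu,\qquad V(\mu)=\tfrac12D(\mu,\mu).
$$

Lemma 5.1 states that

$$
\|\mu\beta-\nu\beta\|_H^2+D(\mu,\nu)=V(\mu)+V(\nu)\quad\text{whenever }\bar\mu=\bar\nu.\tag{4}
$$

Taking $\nu$ to be the point mass $\delta_{\bar\mu}$ gives

$$
\|\mu\beta-\beta(\bar\mu)\|_H^2\le V(\mu).\tag{5}
$$

In the proofs of Theorems 1 and 2 and Lemmas 5.3 and 5.4, we place the origin at $x_0$. Thus $\beta(y)$ stands for $\beta(x_0+y)$, and likewise for $D$. We write

$$
\Delta^*(y,z)=\beta(y)-\beta(y-z),\quad G(y,z)=D(y-3z,y+3z),\quad g(y,z)=D(y-z,y+3z).
$$

The observed quantities have $y=\xi_0$.

#### 5.1.1 Proof of Theorem 1

Write $i\to l$ if $G(\xi_i,\xi_l)\ge G(\xi_l,\xi_i)$. Every pair of indices has an arrow in at least one direction. By Lemma 5.2, with probability at least $1-(2r-1)/N$, there are at least $r$ indices $l\ne0$ with $0\to l$.

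At most $r-1$ indices have $G(\xi_0,\xi_l)>\hat G_r$. Hence some $l$ satisfies

$$
G(\xi_l,\xi_0)\le G(\xi_0,\xi_l)\le\hat G_r.
$$

For any $\xi$, apply Lemma 5.3 with $y=\xi_0$, $z=\xi_l$ and $t=\max\{G(\xi),\hat G_r\}$. ∎

#### 5.1.2 Proof of Theorem 2

(i) Let $\hat c_i$ be (3) computed with $\xi_i$ as the sampling error and the other $B$ vectors as draws. Say that $i$ *fails* if $\hat c_i<\infty$ and $\rho(\Delta(\xi_i))>\hat c_i$. Here $\hat c_i<\infty$ implies that $\xi_i$ is feasible, by convexity of $\mathcal X$. By Lemma 5.2(ii), it suffices to show that at most $2r$ indices fail. Call $i$ *stable* if $G(\xi_i,\xi_l)=0$ for all $l\ne i$.

*Case 1: at most one index is stable.* Write $i\to l$ if $g(\xi_i,\xi_l)=\infty$ or

$$
\rho(\Delta(\xi_i))\le\rho(\Delta^*(\xi_i,\xi_l))+L\sqrt{2g(\xi_i,\xi_l)}.
$$

If both gaps of a pair are finite, Lemma 5.4 gives

$$
\rho(\Delta(\xi_i))+\rho(\Delta(\xi_l))\le\rho(\Delta^*(\xi_l,\xi_i))+\rho(\Delta^*(\xi_i,\xi_l))+L\sqrt{2g(\xi_i,\xi_l)}+L\sqrt{2g(\xi_l,\xi_i)}.
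$$

So every pair has an arrow in at least one direction. An unstable index that fails has fewer than $r$ outgoing arrows. By Lemma 5.2(i) there are at most $2r-1$ such indices, and hence at most $2r$ failures in all.

*Case 2: two indices $i\ne k$ are stable.* Let $\mathcal V_i=\{\xi_i\pm3\xi_l:l\ne i\}$. Each measure $\frac12(\delta_{\xi_i-3\xi_l}+\delta_{\xi_i+3\xi_l})$ has barycenter $\xi_i$ and $V=0$. By (4), all gaps within $\mathcal V_i$ vanish. Let $\mu_i$ be the average of these measures, and define $\mathcal V_k$ and $\mu_k$ likewise.

The measures $\frac23\mu_i+\frac13\delta_{\xi_i+3\xi_k}$ and $\frac23\mu_k+\frac13\delta_{\xi_k+3\xi_i}$ have supports $\mathcal V_i$ and $\mathcal V_k$. Both have barycenter $\xi_i+\xi_k$ and $V=0$. By (4), all gaps between the two sets vanish too. By (5), $\beta$ is affine on the convex hull $\mathcal K$ of $\mathcal V_i\cup\mathcal V_k$.

The set $\mathcal K$ contains

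$$
-2\xi_i=\tfrac14(\xi_i-3\xi_k)+\tfrac34(\xi_k-3\xi_i),\qquad \pm2\xi_l=\tfrac23(\xi_i\pm3\xi_l)+\tfrac13(-2\xi_i)\quad(l\ne i).
$$

Exchanging $i$ and $k$ shows that it also contains $\pm2\xi_i$. It therefore contains $0$, every $\xi_l$, and every $\xi_j-\xi_l$. Since $\beta$ is affine there, $\Delta^*(\xi_j,\xi_l)=\Delta(\xi_l)$ for all $j\ne l$.

In either line of (3), $\hat c_j$ is then at least the $2r$-th largest of $\rho(\Delta(\xi_l))$, $l\ne j$. If $j$ fails, fewer than $2r$ other indices have $\rho(\Delta(\xi_l))\ge\rho(\Delta(\xi_j))$. Applying this to a failing index with the smallest $\rho(\Delta(\xi_j))$ shows that at most $2r$ indices fail.

(ii) If $G(y,z)<\infty$, apply (4) to $\frac23\delta_{y-3z}+\frac13\delta_{y+3z}$ and $\delta_{y-z}$. This gives $\frac13g(y,z)\le\frac29G(y,z)$, so $2g(\xi_b)\le\frac43\hat G_1$. On the event of Theorem 1 with $r=1$,

$$
|\rho(\Delta^*(\xi_b))-\rho(\Delta(\xi_b))|\le3L\hat G_1^{1/2}\quad\text{for }b=1,\dots,B
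$$

whenever $\hat G_1<\infty$. Both claims follow, since $3+\sqrt{4/3}<5$. ∎

#### 5.1.3 Proof of Theorem 3

(i) Block means satisfy the moment bound of Assumption 2 with the same $\kappa$. Condition on $Z_0$, and put $\gamma(z)=D(z,2Z_0-z)$. Break ties by ordering the pairs $(\gamma(Z_j),U_j)$ lexicographically, with independent uniform $U_j$. Condition also on the index and value of the largest pair, and write $t=\hat\gamma$. We may assume $t<\infty$.

The $K$ retained blocks are now i.i.d. Their law $\tilde P$ is that of $Z_1$ given that its pair lies below the largest. Call the probability of this conditioning event $1-\eta$. Before conditioning on the largest pair, $\eta$ is distributed as the minimum of $K+1$ uniforms. So $\eta\le K^{-5/6}$, except with probability at most $\exp(-K^{1/6})$. Assume this bound from now on.

Let $W$ be the range of $\operatorname{Var}(X_1)$, and let $\mathcal S=\{z\in x_0+W:\gamma(z)\le t\}$. The retained blocks lie in $\mathcal S$ almost surely. For $z,\tilde z\in\mathcal S$, apply (4) to $\frac12(\delta_z+\delta_{2Z_0-z})$ and $\frac12(\delta_{\tilde z}+\delta_{2Z_0-\tilde z})$. This gives $D(z,\tilde z)\le2t$. Thus $V(\mu)\le t$ for every finitely supported $\mu$ on $\mathcal S$. By (5), the convex set

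$$
\mathcal U=\left\{\bar\mu:\ \mu\text{ finitely supported on }\mathcal S,\ a'(\mu\beta)>a'\beta_0+\|a\|_{H^{-1}}\sqrt t\right\}
$$

does not contain $x_0$.

If $a'\beta_0$ lies below $CI$, the mean of the resampled blocks lies in $\mathcal U$ with bootstrap probability at least $1-\alpha/2$. This is impossible if $\mathcal U$ is empty. Otherwise there is a nonzero $\ell\in W$ with $\ell'(x-x_0)\ge0$ on $\mathcal U$. The vector $\ell$ is fixed by our conditioning. Scale it so that $Y=\ell'(Z-x_0)$ has unit variance under the unconditional law of a block mean. The failure then implies

$$
P^*(\bar Y^*<0)\le\alpha/2,\tag{6}
$$

where $\bar Y^*$ is the bootstrap mean of the retained $Y_j$.

By Hölder's inequality,

$$
|\tilde EY|\le\frac{\kappa^{1/4}\eta^{3/4}}{1-\eta}=O(K^{-5/8}),\qquad |\tilde EY^2-1|\le\frac{\sqrt{\kappa\eta}+\eta}{1-\eta},\qquad \tilde EY^4\le\frac{\kappa}{1-\eta}.
$$

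The Berry–Esseen theorem shows that $\sqrt K\bar Y$ is asymptotically standard normal under $\tilde P$. The sample variance tends to one and the sample third absolute moment is bounded in probability. A second application of the Berry–Esseen theorem gives $P^*(\bar Y^*<0)=\Phi(-\sqrt K\bar Y)+o_P(1)$.

All these approximations depend only on $K$ and $\kappa$. Hence (6) has probability $\alpha/2+o(1)$, uniformly. The upper endpoint is handled in the same way with $-a$.

(ii) With probability tending to one, $\hat\gamma=0$ and $a'\beta(Z_j)=a'M_SZ_j$ for all $j$. The standardized variables $a'M_SZ_j$ are i.i.d. with fourth moment at most $\kappa$, so their largest absolute value is $O_P(K^{1/4})$. Deleting two of them changes their mean by $o_P(K^{-1/2})$ and their sample variance by $o_P(1)$. The Berry–Esseen theorem for the bootstrap mean gives the stated endpoints. ∎

#### 5.1.4 Proof of Theorem 4

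Define the random vector $x_0=(-\bar H_n\beta_0-\bar F_n'\lambda_0,\ f_0(\beta_0)-\bar F_n\beta_0)$. Then $\hat x=x_0+\xi_0$. Also $(\beta_0,\lambda_0)$ satisfies (2) at $x_0$ with $v=f_0(\beta_0)$, so $\beta(x_0)=\beta_0$.

It suffices to work along a subsequence on which Assumption 3(i)–(iii) hold and on which $\sqrt n\lambda_{0j}$ and $-\sqrt nf_{0j}(\beta_0)$ converge in $[0,\infty]$ for each $j\in\mathcal I$. Divide the constraints into three groups:

- $S$ contains $\mathcal E$ and the inequalities with $\sqrt n\lambda_{0j}\to\infty$.
- $O$ contains the inequalities with $\sqrt nf_{0j}(\beta_0)\to-\infty$.
- $J$ contains the rest.

By complementarity, eventually $f_{0j}(\beta_0)=0$ on $S$ and $\lambda_{0j}=0$ on $O$. The rows $S\cup J$ of $F_\infty$ are linearly independent.

Consider the reduced version of (1) with equalities $S$, inequalities $J$, and $O$ deleted. For $(H,F)$ near $(H_\infty,F_\infty)$ it is always feasible. Its multiplier minimizes the strongly convex function $\frac12\|w+F_{S\cup J}'\lambda\|^2_{H^{-1}}-u'\lambda$ over a fixed cone. Its solution and multiplier $(\tilde\beta,\tilde\lambda)$ are therefore unique and continuous in $(x,H,F)$. Put

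$$
\tilde x_n=\left(-\sqrt n\bar F_{n,J}'\lambda_{0J},\ \sqrt nf_{0,S\cup J}(\beta_0)\right).
$$

Then $\tilde\beta(\tilde x_n)=0$, and $\tilde x_n$ converges in probability to a constant.

Let $y=O_P(1)$, and evaluate $(\tilde\beta,\tilde\lambda)$ at $\tilde x_n+y$, ignoring the $O$ coordinates of $y$. Consider

$$
\beta=\beta_0+\tilde\beta/\sqrt n,\qquad \lambda_S=\lambda_{0S}+\tilde\lambda_S/\sqrt n,\qquad \lambda_J=\tilde\lambda_J/\sqrt n,\qquad \lambda_O=0.
$$

By substitution, this pair satisfies all feasibility and optimality conditions of the full program at $x_0+y/\sqrt n$, except possibly $\lambda_{S\cap\mathcal I}\ge0$ and $v_O\le0$. By the definitions of $S$ and $O$, these hold strictly with probability tending to one. The pair is then the unique solution and multiplier of the full program. Since $v_S=0$ and $\lambda_O=0$, $n$ times the gap between two such problems equals their gap in the reduced program.

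Hence, with probability tending to one, $\sqrt n\rho(\hat\beta-\beta_0)$ and $\sqrt n\hat c$ equal the statistic and critical value of the reduced program with true parameter $\tilde x_n$ and errors $\sqrt n\xi_0,\dots,\sqrt n\xi_B$.

(i) The reduced statistic is continuous in $(\bar H_n,\bar F_n,\tilde x_n,\sqrt n\xi_0,\dots,\sqrt n\xi_B)$. The reduced critical value equals one continuous function on the closed set $\{\hat G_1=0\}$, and off that set it equals a continuous function that is at least as large. It is thus lower semicontinuous and locally bounded. Local boundedness gives $\sqrt n\hat c=O_P(1)$.

The set on which the statistic is at least the critical value plus $\epsilon$ is closed. By the portmanteau theorem, the upper limit of its probability is at most its probability in the limit. The limit has non-random matrices, a non-random true parameter and i.i.d. errors. Theorem 2(i) bounds that probability by $\alpha$.

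(ii) Now $J$ is empty and $S$ is eventually the true active set. The reduced solution is linear and its gaps vanish. With probability tending to one, $\hat\beta-\beta_0=M_S\xi_0$ and $\hat c$ is the $2r$-th largest of $\rho(M_S\xi_b)$, $b=1,\dots,B$. The $N$ variables $\sqrt n\rho(M_S\xi_b)$, $b=0,\dots,B$, have i.i.d. limits. If their law is continuous, the limiting ranks are uniform and coverage tends to $1-2r/N$. ∎

#### 5.1.5 Proof of Theorem 5

By Hoeffding's inequality, a vector in $\{\pm p^{-1/2}\}^p$ has inner product above $1/2$ with at most a fraction $e^{-p/8}$ of these vectors. Greedy selection gives $M\ge e^{p/8}$ unit vectors $\theta_i$ with $\theta_i'\theta_j\le1/2$ for $i\ne j$. Let $R=\sqrt p/4$ and $\mu_i=(R\theta_i,0)$. Let $\varphi_i$ be the density of $N(\mu_i,I)$ and $\varphi_0$ that of $N(0,I)$.

For independent random signs $s_i$, the Cauchy–Schwarz inequality gives

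$$
E\int\Big|\frac1M\sum_is_i\varphi_i\Big|\le\Big(\frac1{M^2}\sum_i\int\frac{\varphi_i^2}{\varphi_0}\Big)^{1/2}=\Big(\frac{e^{R^2}}M\Big)^{1/2}\le e^{-p/32}.
$$

Fix signs for which the integral is at most $e^{-p/32}$. Take the polytope to be the convex hull of the points $(R\theta_i,s_iR/8)$.

The projection of $\mu_i$ is within $R/8$ of $\mu_i$. Write it as a convex combination with weight $\omega$ on the $i$-th point. Taking inner products with $(\theta_i,0)$ gives $R(1-\omega)/2\le R/8$, so $\omega\ge3/4$. Its last coordinate therefore has sign $s_i$ and absolute value at least $R/16=\sqrt p/64$.

Given an interval, let $\psi=1$ if it lies in $(0,\infty)$ and $\psi=-1$ otherwise. By the choice of signs, $M^{-1}\sum_is_iE_i\psi\le e^{-p/32}$. So $P_i(\psi=s_i)\le\frac12+\frac12e^{-p/32}$ for some $i$. Under $\mu_i$, an interval that covers and is shorter than $\sqrt p/64$ has $\psi=s_i$. Subtracting this probability from $1-\alpha$ gives the result. ∎

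### 5.2 Additional Results

#### 5.2.1 The Gap Identity

**Lemma 5.1.** *Identity (4) holds.*

Proof: Expanding the definition of $D$ gives

$$
D(\mu,\nu)=\mu(\lambda'v)+\nu(\lambda'v)-(\mu\lambda)'(\nu v)-(\nu\lambda)'(\mu v),\qquad V(\mu)=\mu(\lambda'v)-(\mu\lambda)'(\mu v).
$$

Therefore $V(\mu)+V(\nu)-D(\mu,\nu)=-(\mu\lambda-\nu\lambda)'(\mu v-\nu v)$. Put $h=\mu\beta-\nu\beta$. Since the barycenters agree, $\mu v-\nu v=Fh$, and (2) gives $F'(\mu\lambda-\nu\lambda)=-Hh$. The expression equals $h'Hh$. ∎

#### 5.2.2 Counting

**Lemma 5.2.** *(i) If every pair of distinct indices has an arrow in at least one direction, at most $2r-1$ indices have fewer than $r$ outgoing arrows.*

*(ii) Let events $E_0,\dots,E_B$ be defined by applying one rule to $\xi_i$ and the unordered collection of the other vectors. If at most $k$ of them can occur together, Assumption 1 implies $P(E_0)\le k/N$.*

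Proof: (i) If there are $s\ge1$ such indices, counting the arrows among them gives $s(s-1)/2\le s(r-1)$. (ii) The events have equal probabilities, which sum to at most $k$. ∎

#### 5.2.3 Crossing Segments

**Lemma 5.3.** *If $G(y,z)$, $G(z,y)$ and $G(y,\xi)$ are at most $t<\infty$, then $\xi$, $y$ and $y-\xi$ are feasible and $\|\Delta^*(y,\xi)-\Delta(\xi)\|_H\le3\sqrt t$.*

Proof: Put $A_\pm=y\pm3z$, $B_\pm=z\pm3y$ and $C_\pm=y\pm3\xi$. The measures $\frac13\delta_{A_-}+\frac23\delta_{A_+}$ and $\frac13\delta_{B_-}+\frac23\delta_{B_+}$ have barycenter $y+z$ and $V\le2t/9$. By (4),

$$
D(A_-,B_-)+2D(A_-,B_+)\le4t.\tag{7}
$$

Define

$$
\pi=\tfrac14\delta_{A_-}+\tfrac34\delta_{B_-},\qquad \sigma=\tfrac14\delta_{A_-}+\tfrac14\delta_{B_-}+\tfrac12\delta_{B_+}.
$$

Their barycenters are $-2y$ and $y$, and $\sigma\ge\pi/3$ as measures. By (7),

$$
V(\pi)=\tfrac3{16}D(A_-,B_-)\le\tfrac34t,\qquad V(\sigma)=\tfrac1{16}D(A_-,B_-)+\tfrac18D(A_-,B_+)+\tfrac18D(B_-,B_+)\le\tfrac38t.
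$$

Apply (4) to $\sigma$ and $\frac12(\delta_{C_+}+\delta_{C_-})$. With $\Gamma=D(\pi,\delta_{C_+})+D(\pi,\delta_{C_-})$, this gives $\Gamma/6\le\frac38t+\frac14t$, so $\Gamma\le\frac{15}4t$.

Now consider four measures, each indexed by its barycenter:

$$
\begin{aligned}
\mu_\xi&=\tfrac13\pi+\tfrac12\delta_{C_+}+\tfrac16\delta_{C_-},& V(\mu_\xi)&\le\tfrac19V(\pi)+\tfrac16\Gamma+\tfrac1{12}t\le t,\\
\mu_0&=\tfrac13\pi+\tfrac13\delta_{C_+}+\tfrac13\delta_{C_-},& V(\mu_0)&\le\tfrac19V(\pi)+\tfrac19\Gamma+\tfrac19t\le t,\\
\mu_y&=\tfrac12\delta_{C_+}+\tfrac12\delta_{C_-},& V(\mu_y)&\le t/4,\\
\mu_{y-\xi}&=\tfrac13\delta_{C_+}+\tfrac23\delta_{C_-},& V(\mu_{y-\xi})&\le t/4.
\end{aligned}
$$

The barycenters are feasible by convexity. Since $\mu_\xi-\mu_0=\mu_y-\mu_{y-\xi}$, four applications of (5) give

$$
\|\beta(\xi)-\beta(0)-\beta(y)+\beta(y-\xi)\|_H\le(1+1+\tfrac12+\tfrac12)\sqrt t.\qquad∎
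$$

**Lemma 5.4.** *If $s=\sqrt{g(y,z)}+\sqrt{g(z,y)}$ is finite, then*

$$
\|\Delta(z)-\Delta^*(y,z)\|_H+\|\Delta(y)-\Delta^*(z,y)\|_H\le\sqrt2\,s.
$$

Proof: Put $A_-=y-z$, $A_+=y+3z$, $B_-=z-y$ and $B_+=z+3y$. Both segments have midpoint $y+z$. With $\zeta=\beta(B_-)+\beta(B_+)-\beta(A_-)-\beta(A_+)$, identity (4) gives

$$
\|\zeta\|_H^2+D(A_-,B_-)\le g(y,z)+g(z,y)\le s^2.
$$

Define the interpolation errors

$$
e_0=\beta(0)-\tfrac12\beta(A_-)-\tfrac12\beta(B_-),\quad e_y=\beta(y)-\tfrac34\beta(A_-)-\tfrac14\beta(A_+),\quad e_z=\beta(z)-\tfrac34\beta(B_-)-\tfrac14\beta(B_+).
$$

By (5), $4\|e_0\|_H^2\le D(A_-,B_-)\le s^2-\|\zeta\|_H^2$ and $\|e_y\|_H+\|e_z\|_H\le\sqrt3s/4$.

Let $\eta=e_z-e_y+\zeta/4$. Substitution shows that the two vectors in the statement are $\eta-e_0$ and $-\eta-e_0$. By the Cauchy–Schwarz inequality,

$$
4\|\eta\|_H^2\le\tfrac14(\sqrt3s+\|\zeta\|_H)^2\le s^2+\|\zeta\|_H^2.
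$$

The parallelogram law now gives $(\|\eta-e_0\|_H+\|\eta+e_0\|_H)^2\le4\|\eta\|_H^2+4\|e_0\|_H^2\le2s^2$. ∎

#### 5.2.4 Size of the Gap

**Lemma 5.5.** *Let $x=(w,u)$ and $\tilde x=(\tilde w,\tilde u)$ belong to $\mathcal X$.*

*(i) If $u=\tilde u$, then $D(x,\tilde x)\le\frac14\|w-\tilde w\|_{H^{-1}}^2$.*

*(ii) Suppose the constraints in $S$ are active at both points, $T$ contains all constraints active at either, and $F_T$ has full row rank. Then $D(x,\tilde x)\le\frac14\|(M_T-M_S)(x-\tilde x)\|_H^2$, and $M_T-M_S$ has rank at most $|T\setminus S|$.*

Proof: Let $h$, $\ell$ and $e$ be the differences of $\beta$, $\lambda$ and $v$ between $x$ and $\tilde x$, so that $D(x,\tilde x)=\ell'e$.

(i) Here $e=Fh$, so (2) gives $D=-h'Hh-(w-\tilde w)'h$. Maximize over $h$.

(ii) Let $h_S=M_S(x-\tilde x)$, with multiplier $\ell_S$ supported on $S$, and let $h_T=M_T(x-\tilde x)$. Then $H(h-h_S)=-F'(\ell-\ell_S)$. The vector $\ell-\ell_S$ is supported on $T$, where $F(h_T-h)$ agrees with $-e$. Also $e$ vanishes on $S$. Hence

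$$
(h-h_S)'H(h_T-h)=(\ell-\ell_S)'e=D(x,\tilde x).
$$

The left side is at most $\frac14\|h_T-h_S\|_H^2$. Finally, $M_Tx=M_Sx$ whenever $M_Sx$ satisfies the $|T\setminus S|$ additional linear equations, which bounds the rank. ∎
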